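# On the non-density of regular variational inequalities with convex feasible sets.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gómez Bofill proved that the one-parametric variational inequalities which are regular in the sense of Jongen, Jonker and Twilt are dense in the strong $C^2\times C^3$ topology. We show that this fails within the class of problems with convex feasible sets. For every $n\ge 15$ we describe a convex body in $\mathbb R^n$ by polynomial constraints of degree at most three, not all concave, which satisfy Slater's condition. Every $C^3$-close system with a convex feasible set has a feasible point at which fifteen active constraints have zero gradient. Hence every nearby regular problem has a nonconvex feasible set for every value of the parameter.

For locally uniformly bounded families of convex bodies given by inequalities, convexity can be kept if no active gradient vanishes, or if the constraints are quadratic and independent of the parameter.

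**Keywords:** one-parametric variational inequalities, convex feasible sets, genericity, constraint qualifications

## 1 Introduction.

Given $F:\mathbb R^{n+1}\to\mathbb R^n$ and $G=(g_1,\dots,g_p):\mathbb R^{n+1}\to\mathbb R^p$, put
$$M(t)=\{x\in\mathbb R^n\mid G(x,t)\ge0\}.$$
The one-parametric variational inequality $VI(F,G)$ asks, for each $t$, for a point $x\in M(t)$ with
$$F(x,t)^T(y-x)\ge0,\qquad\forall y\in M(t).\tag{1}$$
Continuation methods treat (1) through its KKT-system, and this is justified by convexity. If $M(t)$ is convex, every stationary point solves (1), and the converse holds under a constraint qualification. Only the set has to be convex. The functions $g_j$ need not be concave, as Lasserre [7] pointed out for optimization problems.

Jongen, Jonker and Twilt [6] showed that generic one-parametric optimization problems have only five types of generalized critical points. Gómez Bofill [3] carried this regularity over to variational inequalities and proved that it is open and dense. He also described the points of Type 4 and 5 when the sets $M(t)$ are convex [3, Remarks 9 and 13]. Related genericity results can be found in [11], [9], and more recently in [4] and [5].

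If the $g_j$ are concave, the linear perturbations of [3, Theorem 3] keep them concave. The density theorem, however, does not say that convex sets $M(t)$ stay convex, so the stationary points of the approximating problem need not solve it. We ask whether the regular approximation can always be chosen with convex feasible sets. We have not found this question treated in the literature, even without a parameter and with a constraint qualification in place of regularity.

The answer is negative for $n\ge15$ (Theorem 2). Convexity alone can force a highly degenerate feasible point to survive all $C^3$-small perturbations. In particular, neither the LICQ, nor the MFCQ, nor the nondegeneracy condition of [7] is dense among the descriptions of convex bodies.

Near the origin, our example describes an orthant by cubic inequalities $x_eq_e(x)\ge0$ and auxiliary quadratic ones. There are three ways in which one might remove the singular vertex. Bending a facet destroys convexity because of the signature of $q_e$. Moving a quadric $q_e=0$ away from the orthant creates feasible points outside it. Cutting off the vertex with an auxiliary constraint exposes a nonconvex piece of boundary.

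In Section 2 we construct the example and prove that it is rigid under the addition of terms of lower degree. In Section 3 we pass to arbitrary $C^3$-small perturbations. We then give two positive results, which show that the vanishing gradients and the degree three are needed in such an example.

## 2 A rigid description of the orthant.

Let $\mathcal D=C^2(\mathbb R^{n+1},\mathbb R^n)\times C^3(\mathbb R^{n+1},\mathbb R^p)$ carry the product of the strong topologies. Let $\mathcal V\subset\mathcal D$ be the set of regular problems, i.e. those whose generalized critical (g.c.) points are all of one of the Types 1–5 of [3]. We use two facts.

- $\mathcal V$ is dense in $\mathcal D$ [3, Theorem 4].
- At a feasible point of a regular problem, at most one active constraint has $D_xg_j=0$. Indeed, a feasible point violating the LICQ is a g.c. point. It must be of Type 4 or 5, and in both cases the active gradients have rank deficiency exactly one.

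A *convex body* is a compact convex set with nonempty interior. We write $|\cdot|$ for the Euclidean norm and $\sigma(u)$ for the sum of the entries of $u$. If a differentiable function $h$ is nonnegative on a convex set $K$ near $x\in K$, and $h(x)=0$, then
$$Dh(x)(y-x)\ge0,\qquad\forall y\in K.\tag{2}$$

The next lemma is a form of the classical eigenvalue condition for quasiconcavity (see [2] for quadratic functions).

**Lemma 1**
*Let $K\subset\mathbb R^n$ be closed and convex with nonempty interior, let $U$ be open, and let $h_1,\dots,h_r\in C^2(U)$ be nonnegative on $K\cap U$.*

1. *If $h_i$ vanishes on a relatively open set $\Gamma\subset\partial K\cap U$ and $Dh_i(x)\neq0$ at $x\in\Gamma$, then $D^2h_i(x)$ is negative semidefinite on $\ker Dh_i(x)$.*
2. *If $h_1\cdots h_r$ vanishes on $\partial K\cap U$ and each $D^2h_i$ has at least two positive eigenvalues throughout $U$, then $\partial K\cap U=\emptyset$.*

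Proof:
1. The set $\Gamma$ is a topological hypersurface. By invariance of domain it coincides near $x$ with the $C^2$ hypersurface $h_i=0$. Let $c$ be a $C^2$ curve in $\Gamma$ with $c(0)=x$ and $\dot c(0)=\xi$. Then (2) gives $Dh_i(x)\ddot c(0)\ge0$, so
$$\xi^TD^2h_i(x)\xi=-Dh_i(x)\ddot c(0)\le0.$$

2. Suppose $\partial K\cap U\ne\emptyset$. Finitely many closed zero sets cover it, so some $h_i$ vanishes on a nonempty relatively open subset $\Gamma$. Since $D^2h_i$ has rank at least two, the zeros of $Dh_i$ lie locally in a $C^1$ submanifold of codimension two. Hence $Dh_i\neq0$ somewhere on $\Gamma$. By the first part, $D^2h_i$ has at most one positive eigenvalue there, a contradiction. □

**Lemma 2**
*Let $q$ be a quadratic form with at least two positive eigenvalues which is positive on the open orthant $U$. Let $\psi\ne0$ be a homogeneous polynomial of degree $k\le2$. If $\psi/q$ is convex on $U$, then $k=2$ and $\psi$ is a constant multiple of $q$.*

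Proof:
Put $h=\psi/q$. If $k=2$, Euler's identity gives $Dh(x)x=0$ and $D^2h(x)x=-Dh(x)^T$. Thus $x^TD^2h(x)x=0$. Positive semidefiniteness implies $D^2h(x)x=0$, so $h$ is constant.

Let $k<2$. Convexity along rays gives $\psi\ge0$ on $U$, so $h$ decreases from $+\infty$ to $0$ along some ray. The closure $K$ of $\{x\in U\mid h(x)\le1\}$ is therefore a convex set with interior points whose boundary meets $U$. This contradicts Lemma 1, applied to $q-\psi$. □

### 2.1 A linear sign problem.

**Lemma 3**
*There are a $5\times5$ matrix $N$ with positive entries and a number $\rho>0$ such that every matrix $N'$ whose entries differ from those of $N$ by at most $\rho$ has the following properties.*

**(a)** *If $u_j(N'u)_j\ge0$ for all $j$, then $u\ge0$ or $u\le0$.*

**(b)** *For every $a\ge0$, $a\neq0$, there is a vector $u$ with a negative entry such that $\sigma(u)>0$ and $u_j(N'u+a)_j>0$ for all $j$.*

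Proof:
Take the indices $0,\dots,4$ modulo 5, and define the matrix $A$ by
$$(Aw)_j=2w_{j+2}-w_{j+1}.$$
Its inverse $N_0$ has positive entries, since
$$(N_0u)_{j+2}=\tfrac1{31}\,(16u_j+8u_{j-1}+4u_{j-2}+2u_{j-3}+u_{j-4}).$$

We first prove (b) for $N_0$. By cyclic symmetry we may assume that $a_2$ is the largest entry of $a$. Put $\tau=a_2/4$ and
$$w=(-R,-\tau,\tau,-R,3R),\qquad u=A(w-a).$$
Then $N_0u+a=w$, and $u_0=3\tau-(2a_2-a_1)<0$. As $R\to\infty$,
$$(u_1,u_2,u_3,u_4)=R\,(-2,7,-5,1)+O(1).$$
For large $R$, the vectors $u$ and $w$ have the same strict signs and $\sigma(u)>0$.

By homogeneity it suffices in (b) to consider $|a|=1$. All the inequalities are strict, so by compactness (b) holds on an open neighbourhood of $N_0$. Choose $\eta>0$ so small that $N=N_0-\eta I$ lies in this neighbourhood and has positive entries.

We now prove (a) for $N$. Suppose that $u$ has entries of both signs and that $u_j(Nu)_j\ge0$ for all $j$. Then $u_j(N_0u)_j>0$ whenever $u_j\ne0$. After a small change of one nonzero entry of $u$, all entries of $N_0u$ are nonzero. Replace each zero entry $u_j$ by a sufficiently small number with the sign of $(N_0u)_j$. With $w=N_0u$ we now have $u_jw_j>0$ for all $j$, and $w$ has entries of both signs.

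If $w_{j+1}$ and $w_{j+2}$ have opposite signs, then $u_j=2w_{j+2}-w_{j+1}$ has the sign of $w_{j+2}$. Consequently $w_j$ and $w_{j+1}$ also have opposite signs. The signs must therefore alternate around a cycle of length five, which is impossible.

Finally, (a) persists near $N$. Otherwise there are $N_\nu\to N$ and unit vectors $u^\nu\to u$ violating (a) for $N_\nu$. By (a) for $N$, we may assume $u\ge0$. Then $N_\nu u^\nu>0$ for large $\nu$, which forces $u^\nu\ge0$, a contradiction. □

### 2.2 The constraints.

Since $N$ has positive entries, compactness gives $\beta>0$ such that, for $u\in\mathbb R^5$,
$$u_k\ge-3\beta|u|\ \ \forall k\quad\Longrightarrow\quad (Nu)_j\ge\beta|u|\ \ \forall j.\tag{3}$$
Put
$$s(u)=\sigma(u)+|u|^2,\qquad \kappa_k(u)=u_k+\beta s(u).$$

Let $E$ be the set of the fifteen two-element subsets of $\{1,\dots,6\}$. We identify $\mathbb R^{15}$ with $\mathbb R^E$ and write $x_e=x_{il}=x_{li}$ for $e=\{i,l\}$. Let $P$ be the nonnegative orthant, $\mathbf 1$ the vector of ones, and $\mathbf 1_e$ the unit vector belonging to $e$.

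The *block* $x^i\in\mathbb R^5$ lists the numbers $x_{il}$, $l\ne i$, in increasing order of $l$. We refer to its positions by these labels $l$. Let $\lambda_{il}(x)=(Nx^i)_l$. In general $\lambda_{il}\ne\lambda_{li}$. For $e=\{i,l\}$ define
$$q_e(x)=\lambda_{il}(x)\lambda_{li}(x)+\beta\rho\sum_{c\ne i,l}x_{ic}x_{cl},\qquad g_e(x)=x_eq_e(x).$$

**Definition 1**
*The system $G^*$ consists of the following inequalities.*

**C1**: $g_e(x)\ge0$ *for $e\in E$.*

**C2**: $s(x^i)\ge0$ *for $i=1,\dots,6$.*

**C3**: $\kappa_j(x^i)+\kappa_k(x^l)\ge0$ *for $i<l$ and all positions $j,k$.*

**C4**: $\frac14-|x|^2\ge0$.

**Remark 1**
The form $q_e$ is bilinear in $(x^i,x^l)$. On the hyperplane $x_e=0$ these blocks involve disjoint sets of four variables, and the matrix of the bilinear form is $\beta\rho I$ plus a matrix of rank one. Its rank is at least three. Hence both $q_e$ and its restriction to $x_e=0$ have at least three positive eigenvalues.

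The Hessians of the functions in **C2** and **C3** have at least five positive eigenvalues.

**Remark 2**
Fix $i$ and $x$. Suppose that $\lambda_{li}(x)\ge\beta|x^l|$ for all $l\neq i$. If $x^l\ne0$, add $\beta\rho\,x_{cl}/\lambda_{li}(x)$ to the entry of $N$ in position $(l,c)$, for each $c\ne i,l$. If $x^l=0$, leave row $l$ unchanged. The resulting matrix $N^i(x)$ is covered by Lemma 3, and
$$q_{il}(x)=\lambda_{li}(x)\,\big(N^i(x)x^i\big)_l,\qquad l\ne i.\tag{4}$$

**Proposition 1**
*The feasible set of $G^*$ is the convex body $\{x\in P\mid |x|\le\frac12\}$. All constraints are strictly positive in its interior.*

Proof:
The functions in **C1**–**C3** are nonzero polynomials with nonnegative coefficients. It remains to show that every feasible $x$ belongs to $P$.

Call $i$ *good* if $\kappa_k(x^i)\ge0$ for all $k$. By **C3**, at most one index is not good. Since $s(u)\le3|u|$ for $|u|\le\frac12$, the block of a good index satisfies the hypothesis of (3).

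Suppose that all $l\ne i$ are good. Then
$$x_{il}\big(N^i(x)x^i\big)_l\ge0,\qquad l\neq i.$$
This follows from **C1** and (4) if $x^l\neq0$, and from $x_{il}=0$ otherwise. Lemma 3(a) gives $x^i\ge0$ or $x^i\le0$. A nonzero $u\le0$ with $|u|\le\frac12$ has $s(u)<0$, so **C2** leaves only $x^i\ge0$. In particular $i$ is good.

Thus all six indices are good, and the argument applies to each of them. □

### 2.3 Perturbations of lower degree.

Let $\Omega$ be the open convex cone on which the linear parts of all functions in **C2** and **C3** are positive. It contains every $x\in P$ whose six blocks are nonzero.

The next proposition concerns the objects that will arise as rescaled limits of perturbations of $G^*$.

**Proposition 2**
*Let $p_e$, $e\in E$, be polynomials with $\deg(p_e-g_e)\le2$. Let $K\subset\mathbb R^E$ be a nonempty closed convex set with the following properties.*

**K1**: *All $p_e$ are nonnegative on $K$.*

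**K2**: *The product of the $p_e$ vanishes on $\partial K$.*

**K3**: *If $x\in K+\Omega$ and $p_e(x)>0$ for all $e$, then $x\in K$.*

*Then there is a point $b$ such that $K=b+P$ and $p_e(x)=g_e(x-b)$ for all $e$.*

Proof:
*Step 1: after a translation, $x_e$ divides $p_e$ for every $e$.*

Fix $e$ and write $x=(x_e,x')$. Suppose that $p_e(0,\cdot)\neq0$. Let $-\psi$ be its homogeneous part of highest degree, say $k\le2$. For $\xi\in\mathbb R^{14}$ with positive entries and $\eta\in\mathbb R$, put
$$x_R=(R^{k-2}\eta,R\xi).$$
As $R\to\infty$,
$$R^{-k}p_e(x_R)\to\eta\,q_e(0,\xi)-\psi(\xi),\qquad R^{-3}p_f(x_R)\to g_f(0,\xi)>0\quad(f\ne e).$$
Moreover $x_R\in K+\Omega$ for large $R$, because $(0,\xi)\in\Omega$.

Put $h=\psi/q_e(0,\cdot)$. If $\eta>h(\xi)$, then $x_R\in K$ for large $R$ by **K3**. If $\eta<h(\xi)$, then $x_R\notin K$ for large $R$ by **K1**. Since $x_R$ is linear in $(\eta,\xi)$ and $K$ is convex, $h$ is convex on the open orthant. Lemma 2 and Remark 1 give $k=2$ and $\psi=b_e\,q_e(0,\cdot)$ for some number $b_e$.

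Replace $K$ by $K-b_e\mathbf 1_e$ and each $p_f(x)$ by $p_f(x+b_e\mathbf 1_e)$. The hypotheses are preserved, and $p_e(0,\cdot)$ now has no quadratic part. By the argument just given it is zero.

Translations in the other coordinates preserve divisibility by $x_e$. We may therefore assume that
$$p_e=x_e\tilde q_e,\qquad \tilde q_e=q_e+a_e,\qquad e\in E,$$
where the $a_e$ are affine. We have to show that $K=P$ and $a_e=0$.

*Step 2: $K=P$.*

By **K3**, $R\mathbf 1$ is an interior point of $K$ for large $R$. Apply Lemma 1 with $U=\operatorname{int}P$ and the functions $\tilde q_e$, using **K1**, **K2** and Remark 1. It shows that $\partial K$ does not meet the connected set $\operatorname{int}P$. Hence $P\subset K$.

For large $R$, the function $\tilde q_e$ is positive at the point $R(\mathbf 1-\mathbf 1_e)\in K$. By **K1**, $x_e\ge0$ on $K$ near this point, and by (2) on all of $K$. Thus $K=P$.

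It follows that $\tilde q_e\ge0$ on $P$. For $e=\{i,l\}$, the form $q_e$ vanishes on the faces $x^i=0$ and $x^l=0$ of $P$. Every coordinate half-axis except that of $x_e$ lies in one of these faces. Consequently $a_e(0)\ge0$, and the coefficient of $x_f$ in $a_e$ is nonnegative for $f\ne e$.

*Step 3: $a_e$ is a multiple of $x_e$.*

Fix $i$. Let $z$ have the entries $z_f=0$ for $i\in f$ and $z_f=1$ otherwise. For $l\ne i$ put
$$\gamma_l=a_{il}(0)\ge0,\qquad \alpha_l=a_{il}(z)-\gamma_l\ge0.$$
Given $u\in\mathbb R^5$ and $0<\tau\le1$, let $x$ be obtained from $Rz$ by replacing its $i$-th block with $\tau u$. Bilinearity gives
$$\tilde q_{il}(x)=\tau R\,\lambda_{li}(z)\big(N^i(z)u\big)_l+R\alpha_l+\gamma_l+O(\tau),\tag{5}$$
where the last term is independent of $R$.

Suppose $(\alpha,\gamma)\ne0$.

- If $\alpha\neq0$, take $\tau=1$ and choose $u$ by Lemma 3(b) for $N^i(z)$ and the vector $(\alpha_l/\lambda_{li}(z))_l$.
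- If $\alpha=0$, take $\tau=1/R$ and choose $u$ in the same way for $(\gamma_l/\lambda_{li}(z))_l$.

In both cases (5) gives $p_{il}(x)>0$ for all $l\ne i$ and large $R$. For $i\notin f$ we have $R^{-3}p_f(x)\to g_f(z)>0$.

We also have $x\in\Omega$ for large $R$. Indeed, $\sigma(x^i)=\tau\sigma(u)>0$, while $\sigma(x^l)=4R+O(1)$ for $l\ne i$. Each function in **C3** involves a block other than the $i$-th, so its linear part at $x$ is at least $4\beta R-O(1)$.

By **K3**, $x\in K=P$. This is impossible, because $u$ has a negative entry. Hence $\alpha=\gamma=0$.

The number $\alpha_l$ is the sum of the nonnegative coefficients in $a_{il}$ of the variables $x_f$ with $i\notin f$. So all these coefficients vanish. Exchanging $i$ and $l$, we obtain $a_e=c_ex_e$. Since $\tilde q_e(\tau\mathbf 1_e)\ge0$ for small $\tau>0$, we have $c_e\ge0$.

*Step 4: $c_e=0$.*

Suppose $c_e>0$. Choose $y\in\Omega$ near $\mathbf 1-\mathbf 1_e$ with $y_e<0$ and $g_f(y)>0$ for $f\neq e$. For small $\tau>0$, all the numbers
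$$p_f(\tau y)=\tau^3g_f(y)+c_f\tau^2y_f^2,\qquad f\in E,$$
are positive. Then **K3** gives $\tau y\in P$, a contradiction. □

## 3 Regular approximation of convex problems.

### 3.1 The failure of density.

Let $B$ denote the closed unit ball. We pass from Proposition 2 to arbitrary perturbations by the usual method of rescaling and compactness.

**Theorem 1**
*There is $\varepsilon_0>0$ with the following property. Let $\|\tilde G-G^*\|_{C^3(B)}<\varepsilon_0$, and suppose that $\tilde M=\{x\in B\mid\tilde G(x)\ge0\}$ is convex. Then there is a point $\bar x\in\tilde M$ such that*
$$\tilde g_e(\bar x)=0,\qquad D\tilde g_e(\bar x)=0,\qquad D^2\tilde g_e(\bar x)=0,\qquad\forall e\in E.$$

Proof:
Otherwise there are systems $G^\nu\to G^*$ in $C^3(B)$ with convex feasible sets $M_\nu\subset B$ on which
$$\Delta_\nu(x)=\max_{e\in E}\max\big\{|g_e^\nu(x)|^{1/3},\ |Dg_e^\nu(x)|^{1/2},\ |D^2g_e^\nu(x)|\big\}$$
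is positive. For each small $\tau>0$, Proposition 1 shows that $\tau\mathbf 1$ is an interior point of $M_\nu$ for large $\nu$. Let $\delta_\nu>0$ be the minimum of $\Delta_\nu$ on $M_\nu$, attained at $x^\nu$. The limit of $\Delta_\nu(\tau\mathbf 1)$ is proportional to $\tau$, so $\delta_\nu\to0$.

Any accumulation point $x$ of $(x^\nu)$ lies in $P$ and satisfies $D^2g_e(x)=0$ for all $e$. The polynomial $g_e$ has nonnegative coefficients, and the coefficient of $x_e^3$ is positive. This forces $x_e=0$. Hence $x^\nu\to0$.

Define
$$p_e^\nu(y)=\delta_\nu^{-3}g_e^\nu(x^\nu+\delta_\nu y),\qquad K_\nu=\delta_\nu^{-1}(M_\nu-x^\nu).$$
The derivatives of $p_e^\nu$ of order at most two are bounded at the origin. The third derivatives converge locally uniformly to those of $g_e$. Along a subsequence, $p_e^\nu$ therefore converges in $C^3$ on compact sets to a polynomial $p_e$ with $\deg(p_e-g_e)\le2$.

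Along a further subsequence, $K_\nu$ converges in the sense of Painlevé and Kuratowski to a closed convex set $K\ni0$ (see [8, Chapter 4]). Condition **K1** is immediate.

To verify **K2**, put
$$U_\nu=\{x\mid |x|<\tfrac14,\ g_e^\nu(x)>0\ \ \forall e\in E\}.$$
For large $\nu$, one of the perturbed constraints **C2**, **C3** vanishes at each point of $\partial M_\nu\cap U_\nu$. Their Hessians still have at least two positive eigenvalues. By Lemma 1, $\partial M_\nu\cap U_\nu=\emptyset$.

Now let all $p_e$ be positive at $y\in K$, and hence on a closed ball $V$ around $y$. For large $\nu$, the ball $V$ meets $K_\nu$ but not $\partial K_\nu$. Thus $V\subset K_\nu$, and $y$ is an interior point of $K$. This proves **K2**.

To verify **K3**, let $v\in K$, $y-v\in\Omega$ and $p_e(y)>0$ for all $e$. Choose $v^\nu\in K_\nu$ with $v^\nu\to v$. If $h$ is a function in **C2** or **C3** and $h^\nu$ is its perturbation, then
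$$h^\nu(x^\nu+\delta_\nu y)=h^\nu(x^\nu+\delta_\nu v^\nu)+\delta_\nu\big(Dh(0)(y-v)+o(1)\big)>0$$
for large $\nu$. The perturbed constraints **C1** and **C4** are also positive at this point. Hence $y\in K_\nu$ for large $\nu$, and $y\in K$.

By Proposition 2 there is $b\in K$ at which all $p_e$ vanish together with their first and second derivatives. Choose $b^\nu\in K_\nu$ with $b^\nu\to b$. Then
$$\delta_\nu^{-1}\Delta_\nu(x^\nu+\delta_\nu b^\nu)\to0,$$
contrary to the definition of $\delta_\nu$. □

**Theorem 2**
*For every $n\ge15$ there are $\varepsilon>0$ and a system $G$ of polynomials in $x$ of degree at most three with the following properties.*

1. *The feasible set of $G$ is a convex body, and Slater's condition holds.*
2. *If $(\tilde F,\tilde G)\in\mathcal D$, $\|\tilde G(\cdot,t)-G\|_{C^3(B)}<\varepsilon$ and $\tilde M(t)$ is convex, then at some point of $\tilde M(t)$ fifteen active constraints have $D_x\tilde g_j=0$.*

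*Consequently, for every $F\in C^2(\mathbb R^{n+1},\mathbb R^n)$, the problem $(F,G)$ has a neighbourhood in $\mathcal D$ in which each regular problem has a nonconvex feasible set for every $t$.*

Proof:
Impose **C1**–**C3** on the first fifteen variables and **C4** on all $n$ variables. The first assertion follows from Proposition 1. Choose $\varepsilon\le\varepsilon_0$ so small that $x^0=(\frac1{10}\mathbf 1,0)$ remains strictly feasible.

Suppose that $\tilde M(t)$ is convex. Its intersection with $B\cap(\mathbb R^{15}\times\{0\})$ is then convex, and Theorem 1 gives a point $\bar x$ in this intersection. By (2), the affine function
$$y\mapsto D_x\tilde g_e(\bar x,t)(y-\bar x)$$
is nonnegative on $\tilde M(t)$. It vanishes at the interior point $x^0$, because the first fifteen partial derivatives are zero. Hence $D_x\tilde g_e(\bar x,t)=0$ for all $e\in E$.

A regular problem has no such feasible point. The last assertion follows, since the distance condition for all $t$ defines a neighbourhood in the strong topology. □

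**Remark 3**
No assumption on $F$, such as strong monotonicity, can restore density. Taking $F$ to be a gradient gives the same conclusion for the optimization problems of [6].

The second assertion concerns each value of $t$ separately. It shows that no nearby description of a convex set satisfies the MFCQ at all feasible points.

### 3.2 Cases in which convexity can be kept.

**Definition 2**
*A problem in $\mathcal D$ is* convexly regularizable *if each of its neighbourhoods contains a regular problem whose feasible sets are all convex bodies.*

The gradient condition below is the nondegeneracy assumption of [7]. The proof uses the idea of essentially active indices from the theory of piecewise smooth functions [10].

**Theorem 3**
*Let $(F,G)\in\mathcal D$. Suppose that the sets $M(t)$ are convex bodies, bounded locally uniformly in $t$. Suppose also that $D_xg_j(x,t)\ne0$ whenever $x\in M(t)$ and $g_j(x,t)=0$. Then $(F,G)$ is convexly regularizable.*

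Proof:
The gradient condition shows that interior points of $M(t)$ are strictly feasible. A partition of unity in $t$ gives a smooth curve of interior points. After a translation depending on $t$, this curve is $x=0$. By (2),
$$G(0,t)>0,\qquad D_xg_j(x,t)\,x<0\quad\text{if }x\in M(t),\ g_j(x,t)=0.\tag{6}$$
Condition (6) and local uniform boundedness persist in a strong neighbourhood $\mathcal U$ of $G$.

For a system in $\mathcal U$, every active constraint decreases strictly in the radial direction. Each ray from the origin therefore meets the feasible set in a segment. The outer end of this segment is its only point with an active constraint.

Consider the systems in $\mathcal U$ which also satisfy
$$D_x^2g_j\text{ is negative definite on }\ker D_xg_j\text{ at all feasible zeros of }g_j.\tag{7}$$
They form an open set, since (7) says that the 2-jet avoids a closed set. Their feasible sets are closed, connected and locally convex, and hence convex by Tietze's theorem [12]. As $\mathcal V$ is dense, it suffices to approximate $G$ by such a system.

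Let $\chi(x,t)\in[0,1]$ be smooth, equal to one near the boundaries $\partial M(t)$, and zero near $x=0$. Choose its support to be bounded locally uniformly in $t$. Put
$$G^1(x,t)=G\Big(\frac{x}{1-\varepsilon(t)\chi(x,t)|x|},\,t\Big).$$
If the positive smooth function $\varepsilon$ is small in the strong topology, then $G^1\in\mathcal U$ is as close to $G$ as desired. Its feasible sets are
$$M^1(t)=\{x\mid\gamma_t(x)+\varepsilon(t)|x|\le1\},$$
where $\gamma_t$ is the gauge function of $M(t)$.

Suppose that $g_j^1(\cdot,t)$ vanishes on a relatively open piece of $\partial M^1(t)$. By the implicit function theorem, the gauge $\gamma^1_t=\gamma_t+\varepsilon(t)|\cdot|$ is $C^2$ near this piece. Differentiate twice along curves in the piece and use the convexity of $\gamma_t$. For $\xi\in\ker D_xg_j^1$ this gives
$$\xi^TD_x^2g_j^1\,\xi=(D_xg_j^1\,x)\,\xi^TD^2\gamma_t^1\,\xi\le\varepsilon(t)\,(D_xg_j^1\,x)\,\frac{|x|^2|\xi|^2-(x^T\xi)^2}{|x|^3}.\tag{8}$$

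Let $\Gamma_j\subset\mathbb R^{n+1}$ be the closure of the union of all these pieces, over all $t$. The inequality between the outer terms of (8) extends to $\Gamma_j$ by continuity. Its right-hand side is negative for $\xi\ne0$, by (6). The sets $\Gamma_j$ cover every $\partial M^1(t)$, because the relative interiors of a finite closed covering have dense union.

Choose small smooth functions $\psi_j\ge0$ with zero sets $\Gamma_j$, and put $g_j^2=g_j^1+\psi_j$. Then $G^2\in\mathcal U$. Each point of $\partial M^1(t)$ remains feasible and retains an active constraint. By the property of rays, the feasible sets are unchanged.

The constraint $g_j^2$ is active only on $\Gamma_j$. Hence (8) gives (7) for $G^2$ if the $\psi_j$ are small enough in the strong topology. □

Without a gradient condition, the degree three in Theorem 2 is the least possible for constraints independent of $t$.

**Theorem 4**
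*Let $(F,G)\in\mathcal D$, where the $g_j$ are polynomials in $x$ of degree at most two, independent of $t$. If their feasible set $M_0$ is a convex body, then $(F,G)$ is convexly regularizable.*

Proof:
Let $J_1$ be the set of indices $j$ for which $g_j$ vanishes, with nonzero gradient, on some nonempty relatively open piece of $\partial M_0$.

These pieces have dense union in $\partial M_0$. To see this, shrink a given open piece until each $g_j$ is either positive or identically zero on it. A quadratic polynomial which is nonnegative on $M_0$ and vanishes with its gradient on this piece is the square of an affine function. If this held for all vanishing constraints, the piece would consist of interior points of $M_0$. This proves the claim, and it follows that $\prod_{j\in J_1}g_j=0$ on $\partial M_0$.

Fix $j\in J_1$. By Lemma 1, $g_j\le0$ on an affine tangent hyperplane. Its homogenization therefore has at most one positive eigenvalue, so
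$$g_j=\ell_j^2-|L_j|^2$$
with an affine function $\ell_j$ and an affine mapping $L_j$.

If $\ell_j$ changed sign on $M_0$, then $L_j$ would vanish on the hyperplane $\ell_j=0$. In that case $g_j$ would be a constant multiple of $\ell_j^2$, contrary to $j\in J_1$. We may thus assume $\ell_j\ge0$ on $M_0$. For $\varepsilon>0$, the inequality $g_j\ge\varepsilon$ is equivalent on $M_0$ to
$$\ell_j-\sqrt{|L_j|^2+\varepsilon}\ge0,\tag{9}$$
whose left-hand side is concave.

For small $\varepsilon$, the set
$$M_\varepsilon=\{x\in M_0\mid g_j(x)\ge\varepsilon\ \ \forall j\in J_1\}$$
is therefore a convex body in the interior of $M_0$. The concave function in (9) is positive somewhere, so its gradient is nonzero at its zeros. The same holds for $g_j-\varepsilon$ on $M_\varepsilon$.

Let $\chi\ge0$ be smooth with compact support and equal to one on $M_0$. Let $\chi_1\ge0$ be smooth and positive exactly on the interior of $M_0$. For a small positive smooth function $\varepsilon(t)$, put
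$$\tilde g_j=g_j-\varepsilon(t)\chi\quad(j\in J_1),\qquad \tilde g_j=g_j+\varepsilon(t)\chi_1\quad(j\notin J_1).$$
No constraint increases outside $M_0$. The new feasible sets are thus $M_{\varepsilon(t)}$, and only indices in $J_1$ can be active. Theorem 3 applies to $(F,\tilde G)$, which can be taken arbitrarily close to $(F,G)$. □

**Remark 4**
We have not tried to minimize the dimension or the number of constraints in Theorem 2. We do not know whether a similar example exists when the constraints are only required to be close in $C^2$.
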